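\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\atanh}{atanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{The Largest Spurious Correlation among Many Gaussian Time Series with a Common, Arbitrary Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest spurious sample correlation, or \textit{coherence}, of $p$ Gaussian time series of length $n$. The covariance is separable. Its cross-sectional factor is sparse and locally non-singular, while its temporal factor is arbitrary, so long memory and unit roots are covered. The dimension $p$ may diverge at any rate. One spectral rate function locates the coherence in all cases, and an explicit information index $I_*$ governs its finer behavior. If $I_*/\ln\ln p\to\infty$, the largest correlations have a Poisson limit. Treating the pairs as independent, which is asymptotically exact for serially independent data, gives the correct test size if and only if $I_*/\sqrt{\ln p}\to\infty$, and we find the asymptotic size in every case. When the temporal eigenvalues are of order $k^{-2d}$, this criterion holds for all $p$ if $0\le d<1/6$ or $d>1/2$, and can fail in between. For random walks with $\ln p=o(n^{2/3})$, one minus the coherence is asymptotic to $\pi^2/(8\ln^2p)$, with an explicit Gumbel law. Under two spectral growth conditions we obtain a test of mutual independence that needs no estimate of the serial dependence.
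\end{abstract}

\section{Introduction}

Screening a large panel of time series for correlation is routine in economics, finance, climatology and neuroscience. Some sample correlations will be large by chance, and serial dependence makes them larger. To interpret the output of a screen one must know how large the largest of them should be when the series involved are unrelated. Hill (2026) treats the correlations between one response and many weakly dependent predictors. He closes by proposing the study of all pairs at once, that is, of the coherence under mutual and serial dependence.

For serially independent observations the theory is mature. Jiang (2004) found a Gumbel limit when $p$ is proportional to $n$. The range of $p$ was enlarged by Liu, Lin and Shao (2008), Cai and Jiang (2011) and Shao and Zhou (2014), among others. For iid Gaussian data Cai and Jiang (2012) cover the regimes in which $\ln(p)/n$ tends to zero, to a constant $\beta$, or to infinity. In the middle regime the coherence tends to $\sqrt{1-e^{-4\beta}}$. In all three, the maximum behaves as if the $p(p-1)/2$ correlations were independent. Mutual dependence is studied by Cai and Jiang (2011) and Fan and Jiang (2019).

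Much less is known under serial dependence. Chen and Liu (2018) obtain a Gumbel law in a matrix normal model under weak dependence conditions. High dimensional [HD] Gaussian approximations apply to sample covariances when $\ln p$ is below a power of $n$ (Zhang and Wu 2017; Chang, Chen and Wu 2024). The sharp bound of Jirak, Peer and Wu (2026) reaches $\ln p=o(n^{1/3})$, and Zhai, Kolar and Wu (2026) admit some long memory. This approach cannot reach the exponential regime. Nor can it reach series for which a single correlation is non-Gaussian, the leading case being the nonsense correlation between random walks (Yule 1926; Phillips 1986). That literature concerns a fixed number of series: see Ernst, Shepp and Wyner (2017) for the variance, and the preprint arXiv:2612.27038 for the exact law and its behavior near one.

We give a theory for Gaussian series that covers every temporal covariance matrix and every growth rate of $p$. We know of no earlier result with either feature under serial dependence. There are three main findings. First, a single function of the temporal eigenvalues locates the coherence in all cases (Theorem \ref{th:loc}). Second, the largest correlations have a Poisson limit once an explicit index $I_*$ dominates $\ln\ln p$ (Theorem \ref{th:poisson}). Third, the intensity of that limit is \textit{not} always the expected number of exceedances. It is smaller by a factor $\vartheta$ that we compute, and $\vartheta\to1$ if and only if $I_*/\sqrt{\ln p}\to\infty$ (Theorem \ref{th:size}). The resulting phase diagram is not monotone in persistence. Pairs may be treated as independent for short memory series and for random walks, but not always for the long memory spectra that lie between them.

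The reason is as follows. Two series can become highly correlated by agreeing on many principal components, or by both loading heavily on a few. In the second case the expected number of exceedances is driven by series so extreme that the panel does not contain them. The factor $\vartheta$ is the share of exceedances whose two members are both available.

Our tools are exponential tilting, rotation invariance of a $2\times2$ Gram matrix, and the Chen--Stein method, the last as in Jiang (2004). Truncating extreme points before applying Chen--Stein is known from work on the diameter of a sample (Matthews and Rukhin 1993; Jammalamadaka and Janson 2015; cf.\ Demichel, Fermin and Soulier 2015). The new step is Lemma \ref{lm:structure}, which identifies, uniformly over all spectra, how rare the two members of a highly correlated pair are.

The theory has limits. We keep Gaussianity, so conditional volatility is excluded, and all series share one temporal covariance up to scale. When $I_*=O(\ln\ln p)$ we determine the location of the coherence and the size of the test that treats pairs as independent, but not a non-degenerate limit law.

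Section \ref{sec:stat} defines the statistic and the spectral quantities, and Section \ref{sec:main} has the main results. Section \ref{sec:ex} works out examples, Section \ref{sec:test} gives a feasible test, and Section \ref{sec:con} concludes. Proofs are in the appendix.

Limits are taken as $p\to\infty$, and all other objects may depend on $p$. We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\Rightarrow$ for weak convergence. The variables $\xi_k,\xi_k'$ are iid $\mathcal N(0,1)$. Positive constants $c,C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$.

\section{Coherence Statistic and Spectral Quantities}\label{sec:stat}

\subsection{Coherence Statistic}

We observe $\{x_{i,t}:1\le i\le p,\ 1\le t\le n\}$. Let $\hat\rho_{ij}$ be the Pearson correlation of series $i$ and $j$, and let $\Pi$ be the $n\times n$ centering matrix.

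\begin{assumption}\label{as}\ \\
$a$. \textbf{Model}: the $x_{i,t}$ are jointly Gaussian, $\EE x_{i,t}$ does not depend on $t$, and
$\operatorname{cov}(x_{i,t},x_{j,t'})=s_is_j\Sigma_{ij}\Gamma_{tt'}$ for scales $s_i>0$ and a correlation matrix $\Sigma$.\\
$b$. \textbf{Serial dependence}: $\Gamma$ is any covariance matrix such that $\Pi\Gamma\Pi$ has rank $m\ge2$.\\
$c$. \textbf{Mutual dependence}: each row of $\Sigma$ has at most $\Delta=p^{o(1)}$ non-zero entries. For a fixed $\bar\rho\in(0,1)$, every $4\times4$ principal submatrix of $\Sigma$ has eigenvalues at least $1-\bar\rho$.
\end{assumption}

Call $i<j$ a \textit{null pair} if $\Sigma_{ij}=0$. There are $N\sim p^2/2$ null pairs. The coherence is
\[
\RR:=\max_{\text{null pairs}}|\hat\rho_{ij}|.
\]
This is the usual coherence when the series are independent. Put $Z_{ij}:=\atanh|\hat\rho_{ij}|$, and let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ordered values over null pairs. Their common tail is $q(z):=\PP(Z_{ij}>z)$.

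\subsection{Spectral Quantities}

Let $1=\lambda_1\ge\dots\ge\lambda_m>0$ be the non-zero eigenvalues of $\Pi\Gamma\Pi$ divided by the largest. For $z>0$ write $\kappa=e^{2z}$ and define
\begin{equation}\label{JK}
J(z):=\max_{0\le\theta<1}\frac12\sum_{k=1}^m\ln\{(1-\theta\lambda_k)(1+\kappa\theta\lambda_k)\},\qquad K(z):=J(z)-\ln\cosh z .
\end{equation}
The objective is strictly concave and has an interior maximizer $\theta=\theta(z)$. At that point set
\[
a_k:=\frac{\theta\lambda_k}{1-\theta\lambda_k},\qquad b_k:=\frac{\kappa\theta\lambda_k}{1+\kappa\theta\lambda_k},\qquad c_k:=\frac{a_k+b_k}{2+a_k-b_k},
\]
\[
h:=\sum_kb_k,\qquad H:=h\tanh z,\qquad \sigma^2:=\sum_k(a_k^2+b_k^2),\qquad I:=-\frac12\sum_{k\ge2}\ln(1-c_k^2).
\]
By Lemma \ref{lm:calc}, $K$ increases from $0$ to $\infty$. Let $z_*$ solve $K(z_*)=2\ln p$, and write $h_*,H_*,I_*$ for the values at $z_*$. Finally,
\begin{equation}\label{vartheta}
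\vartheta:=2\Phi\left(\frac{(1+\tanh z_*)\,I_*}{\sqrt{H_*}}\right)-1 .
\end{equation}

\begin{remark}
Tilt the law of two independent series toward a sample correlation of $\tanh z$. Then $c_k$ is the correlation between their $k$th principal components, and $I$ is the mutual information carried by all components but the first. For iid observations $a_k=b_k=c_k=\tanh z$ and $K=I=(n-2)\ln\cosh z$. Thus $I_*=2\ln p$.
\end{remark}

\section{HD Coherence Under Mutual and Serial Dependence}\label{sec:main}

\subsection{A Single Pair}

We first need the tail of one correlation, uniformly in the spectrum and the threshold. Let $f_z$ be the density of $\frac12\sum_k(a_k\xi_k^2-b_k\xi_k'^2)$.

\begin{lemma}\label{lm:tail}
Let Assumption \ref{as}.a,b hold.\\
$a$. For all $z>0$, $q(z)\asymp e^{-K(z)}/(1+\sigma(z))$, with absolute constants.\\
$b$. Along any sequence of spectra and thresholds with $H(z)\to\infty$, we have $q(z)\sim2e^{-K(z)}f_z(0)$, and $q(z+s/h)/q(z)\to e^{-s}$ for each real $s$.
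\end{lemma}

\subsection{Main Results}

The first theorem restricts neither $\Gamma$ nor the growth of $p$.

\begin{theorem}\label{th:loc}
There is an absolute constant $C$ such that, under Assumption \ref{as},
\[
\PP\left(\left|K(\atanh\RR)-2\ln p\right|\le C\ln\ln p\right)\to1 .
\]
\end{theorem}

Next is the limit law. Let $0<\mathcal E_1<\mathcal E_2<\cdots$ be the points of a unit rate Poisson process.

\begin{theorem}\label{th:poisson}
Let Assumption \ref{as} hold and $I_*/\ln\ln p\to\infty$. Fix $k\ge1$.\\
$a$. $\big(N\vartheta\,q(Z_{(j)})\big)_{j\le k}\Rightarrow(\mathcal E_j)_{j\le k}$.\\
$b$. Suppose also that $H_*/\ln\ln p\to\infty$, and let $\bar z$ solve $N\vartheta q(\bar z)=1$. Then
$\big(h_*(Z_{(j)}-\bar z)\big)_{j\le k}\Rightarrow(-\ln\mathcal E_j)_{j\le k}$. In particular, $\atanh\RR$ is asymptotically Gumbel.
\end{theorem}

If the $N$ correlations were independent, rejecting when $Nq(Z_{(1)})\le-\ln(1-\alpha)$ would give asymptotic size $\alpha$. We call this the \textit{independence calibration}. It uses the exact tail $q$, so any error is due solely to dependence among the pairs.

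\begin{theorem}\label{th:size}
Under Assumption \ref{as}, for each $\alpha\in(0,1)$,
\[
\PP\left(Nq(Z_{(1)})\le-\ln(1-\alpha)\right)=1-(1-\alpha)^{\vartheta}+o(1).
\]
This probability tends to $\alpha$ if and only if $I_*/\sqrt{\ln p}\to\infty$. It tends to $0$ if and only if $I_*/\sqrt{\ln p}\to0$.
\end{theorem}

\begin{remark}
The factor $\vartheta$ does not depend on $\Sigma$. Serial dependence alone can therefore break the independence calibration, even for mutually independent series.
\end{remark}

\begin{remark}
A Gumbel limit does not hold for every $\Gamma$. Take $p=n$ independent series with $m=n-1$ and $\lambda_k=n^{-2/3}$ for $k\ge2$, as for white noise plus a linear trend with a small random slope. Let $\xi_i$ be the first standardized principal component of series $i$. Inequality (\ref{HW}) below and a union bound give $\RR\sum_k\lambda_k=\max_{i<j}|\xi_i\xi_j|+o_p(1)$. After centering this converges to $-\ln(\mathcal E_1\mathcal E_2)$. Its upper tail has order $se^{-s}$, so it is not Gumbel.
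\end{remark}

\section{Short Memory, Long Memory and Unit Roots}\label{sec:ex}

In this section Assumption \ref{as} holds, $m=n-1$ and $n\to\infty$. We begin with power law spectra, the pattern associated with integration of order $d$.

\begin{corollary}\label{co:power}
Let $\lambda_k\asymp k^{-2d}$ uniformly in $k$ and $n$, for a fixed $d\ge0$.\\
$a$. If $d<1/6$ or $d>1/2$, then $\vartheta\to1$ at every growth rate of $p$.\\
$b$. Put
\[
\mathcal D:=\frac{n^{2-8d}}{\ln p}+\frac{\ln p}{n^{2/3}}\quad\text{if }\tfrac16\le d<\tfrac14,\qquad
\mathcal D:=\frac{\ln p}{n^{(1-2d)/(1-d)}}\quad\text{if }\tfrac14<d<\tfrac12 .
\]
Then $\vartheta\to1$ if and only if $\mathcal D\to\infty$, and $\vartheta\to0$ if and only if $\mathcal D\to0$.\\
$c$. If $d<1/4$ or $d>1/2$, and $\ln\ln p=o(n)$, then both growth conditions of Theorem \ref{th:poisson} hold.
\end{corollary}

\begin{remark}
For $1/4<d<1/2$ and $p$ polynomial in $n$, the independence calibration has size tending to zero. For $1/6<d<1/4$ it is exact for small $p$, has size tending to zero when $n^{2-8d}\ll\ln p\ll n^{2/3}$, and is exact again for larger $p$.
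\end{remark}

The next result extends the exponential regime of Cai and Jiang (2012).

\begin{corollary}\label{co:stat}
Let the series be stationary with a fixed, continuous and positive spectral density $g$, and let $\ln(p)/n\to\beta\in(0,\infty)$. Then $\vartheta\to1$ and $\RR\overset{p}{\to}\tanh z_\beta$, where $z_\beta$ is the unique solution of
\[
j(z):=\sup_{0\le\theta<1/\max g}\frac1{4\pi}\int_{-\pi}^{\pi}\ln\{(1-\theta g(\omega))(1+e^{2z}\theta g(\omega))\}\,d\omega=2\beta .
\]
For an AR(1) process with coefficient $\gamma\in(-1,1)$,
\[
1-\RR^2\overset{p}{\to}\left(\frac{1-\gamma^2}{e^{2\beta}-\gamma^2e^{-2\beta}}\right)^2 .
\]
\end{corollary}

Lastly we obtain the law of the largest of Yule's nonsense correlations.

\begin{corollary}\label{co:rw}
Let $\Gamma_{tt'}=\min\{t,t'\}$ and $\ln p=o(n^{2/3})$. For each real $s$,
\[
\PP\left(\frac\pi2\sqrt{\frac{1+\RR}{1-\RR}}-2\ln p-\ln\ln p\le s\right)\to\exp\left\{-\frac{8}{\pi^{3/2}}e^{-s}\right\}.
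\]
In particular, $(\ln p)^2(1-\RR)\overset{p}{\to}\pi^2/8$.
\end{corollary}

\section{A Test with Unknown Serial Dependence}\label{sec:test}

Consider $H_0$: the series are mutually independent. The constants in Theorem \ref{th:poisson}.b depend on $\Gamma$, but they can be removed with spacings, as in Weissman (1978). Order the $Z_{ij}$ over \textit{all} pairs as $Z_{[1]}\ge Z_{[2]}\ge\cdots$. For fixed integers $k,l\ge1$ define
\[
S_j:=j\,(Z_{[j]}-Z_{[j+1]}),\qquad \hat{\mathcal F}:=\frac{k^{-1}\sum_{j=1}^kS_j}{l^{-1}\sum_{j=k+1}^{k+l}S_j}.
\]

\begin{theorem}\label{th:test}
Let Assumption \ref{as}.a,b hold and $\min\{I_*,H_*\}/\ln\ln p\to\infty$.\\
$a$. Under $H_0$, $\hat{\mathcal F}$ converges in law to the $F(2k,2l)$ distribution.\\
$b$. Suppose at most $k$ pairs have $\Sigma_{ij}\ne0$, and $h_*(Z_{ij}-\bar z)\overset{p}{\to}\infty$ for one of them. Then $\hat{\mathcal F}\overset{p}{\to}\infty$.
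\end{theorem}

\begin{remark}
By Corollary \ref{co:power}.c, the same $F$ critical value serves for white noise, stationary invertible ARMA processes and random walks whenever $\ln\ln p=o(n)$. No block length, bandwidth or unit root pretest is involved. The condition in ($b$) says that one related pair stands clear of the spurious level, on the scale of that level's own fluctuations.
\end{remark}

\section{Conclusion}\label{sec:con}

For Gaussian panels with a common temporal covariance and sparse mutual dependence, the function $K$ determines the size of the largest spurious correlation. The index $I_*$ determines whether the pairs can be treated as independent. Both statements hold for any serial dependence and any diverging dimension. Open problems include the limit laws when $I_*=O(\ln\ln p)$, temporal covariances that differ across series, and the range of $p$ over which the results survive non-Gaussian innovations.

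\appendix
\numberwithin{equation}{section}
\section{Appendix: Technical Proofs}

After centering, rescaling and a common rotation, each series is a $\mathcal N(0,\Lambda)$ vector $x_i\in\mathbb R^m$ with $\Lambda=\operatorname{diag}(\lambda_k)$. The cross-covariances are $\Sigma_{ij}\Lambda$, and $\hat\rho_{ij}$ is the cosine of the angle between $x_i$ and $x_j$. Below, $(x,y)$ is an independent pair and $Z$ is its value of $Z_{ij}$.

We use four published results.
\begin{enumerate}
\item[(i)] For a symmetric matrix $A$ and $s>0$, with Frobenius and spectral norms (cf.\ Laurent and Massart 2000),
\begin{equation}\label{HW}
\PP\left(|\xi^\top A\xi-\operatorname{tr}A|>2\|A\|_F\sqrt s+2\|A\|s\right)\le2e^{-s}.
\end{equation}
\item[(ii)] If $U,V$ are jointly Gaussian vectors with canonical correlations at most $\bar\rho$, then $\EE f(U)g(V)\le\|f(U)\|_{1+\bar\rho}\|g(V)\|_{1+\bar\rho}$ for $f,g\ge0$ (Nelson 1973).
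\item[(iii)] Let each event $E_u$ be independent of the family of events outside its neighborhood. Let $\mathfrak B_1$ be the sum of $\PP(E_u)\PP(E_v)$ over neighbors, including $u=v$, and $\mathfrak B_2$ the sum of $\PP(E_u\cap E_v)$ over distinct neighbors. The number of events that occur is within $2(\mathfrak B_1+\mathfrak B_2)$ in total variation of a Poisson variable with the same mean (Arratia, Goldstein and Gordon 1989).
\item[(iv)] Self-decomposable laws are unimodal (Yamazato 1978). They include all linear combinations of independent chi-square variables.
\end{enumerate}

\begin{lemma}\label{lm:calc}
The following hold with absolute constants, where primes denote derivatives in $z$.\\
$a$. $\theta\ge(1-1/\kappa)/2$, and $a_k,b_k$ increase in $z$. Also $J'=h$, $K'\ge b_2$, $(\ln h)'\le3h/H$, and $H',I'\in[0,4h]$.\\
$b$. $H=\sum a_kb_k$, $\sum b_k^2\le3H$, $\sum a_k^2/(1+a_k)\le2H$, $b_k/2\le c_k\le2b_k$, and $2H\le\sigma^2\le C(1+H)^2$.\\
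$c$. $H\le C(1+K)$. If $K$ is large enough, then $H\ge3/8$ and $K'\ge h/3$.\\
$d$. With $I_k:=-\frac12\ln(1-c_k^2)$, we have $I_1=\ln\cosh z+O(\ln(2+H))$ and $I\ge K-C(1+H)$.
\end{lemma}

\noindent\textbf{Proof.} The first order condition in (\ref{JK}) is $\sum a_k=\sum b_k$.

\textbf{Claim (b).} Summing the identity $\kappa a_k-b_k=(\kappa+1)a_kb_k$ gives $H=\sum a_kb_k$. Since $b_k\le\min\{\kappa a_k,1\}$, we get $\sum b_k^2\le H\min\{\kappa,\coth z\}\le3H$. Next, $a_k/(1+a_k)=\theta\lambda_k\le2b_k$, which gives the third bound. It implies $a_1\le1+2H$, and hence the upper bound on $\sigma^2$. The lower bound follows from $a_k^2+b_k^2\ge2a_kb_k$. The bounds on $c_k$ follow from $c_k=(\kappa+1)\theta\lambda_k/(2+(\kappa-1)\theta\lambda_k)$.

\textbf{Claim (a).} The ratio $a_k/b_k$ increases in $\lambda_k$, so $a_1\ge b_1$. This is the bound on $\theta$, and it implies $b_1\ge\tanh z$. The envelope theorem gives $J'=h$, so $K'=h-\tanh z\ge b_2$. Differentiating the first order condition gives
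\[
\theta'/\theta=2\sigma^{-2}\sum b_k(1-b_k)\in(0,2h/\sigma^2].
\]
Thus $a_k,b_k$ increase, and $h'\le h(2+\theta'/\theta)\le3h^2/H$. Since $(\ln\tanh z)'\le\coth z=h/H$, also $H'\le4h$. Finally, $I_k=\ln\cosh(\frac12\ln\frac{1+a_k}{1-b_k})$, so
\[
0\le I'=\sum_{k\ge2}c_k\Big\{b_k+\frac{\theta'}{2\theta}(a_k+b_k)\Big\}\le h+\frac h{\sigma^2}\sum2b_k(a_k+b_k)\le4h .
\]

\textbf{Claim (c).} The bound on $\theta$ gives $\cosh^2z\le1/(1-b_1)\le4\cosh^2z$. Therefore
\begin{equation}\label{Ksum}
2K=\sum_{k\ge1}\{a_k-\ln(1+a_k)\}+\sum_{k\ge2}\{-b_k-\ln(1-b_k)\}+O(1).
\end{equation}
The terms of the first sum are of order $a_k^2/(1+a_k)$, and those of the second are at least $b_k^2/2$. As $a_kb_k\le2a_k^2/(1+a_k)+b_k^2$, we get $H\le C(1+K)$. If $b_2>3/4$, then $h\ge3/2$ and $H\ge3/8$ by (b). If $b_2\le3/4$, then (\ref{Ksum}) gives $K\le C(1+H)$, so $h\ge H\ge3/2$ for large $K$. In both cases $K'\ge h-1\ge h/3$.

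\textbf{Claim (d).} The estimate of $I_1$ follows from the bounds on $a_1$ and $b_1$ above. Put $\omega_k:=1+(a_k-b_k)/2$. Then
\begin{equation}\label{Isum}
I_1+I=J+\sum\ln\omega_k .
\end{equation}
Since $\sum(\omega_k-1)=0$ and $\omega_k\ge(1+a_k)/2$, we have $-\sum\ln\omega_k\le\sum(\omega_k-1)^2/\omega_k\le3H$. $\blacksquare$

\begin{lemma}\label{lm:local}
Consider a sequence of finite sums $Y=\sum_j\pi_j(\xi_j^2-1)$ with $\sum\pi_j^2\to1/4$, whose negative weights tend to zero uniformly. Every subsequence has a further subsequence along which $Y$ converges in law and its density converges uniformly near zero. The limit density is continuous and positive there.
\end{lemma}

\noindent\textbf{Proof.} Pass to a subsequence along which the ordered positive weights converge to $\pi_1^\circ\ge\pi_2^\circ\ge\cdots$. Then $Y\Rightarrow Y^\circ=\sum\pi_j^\circ(\xi_j^2-1)+\pi_0\xi_0$, of variance $1/2$. Let $\varsigma$ be the sum of the squared weights other than the two largest in absolute value. We may assume that $\varsigma$ converges.

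Suppose $\lim\varsigma>0$. The third elementary symmetric polynomial of the $\pi_j^2$ is at least $\varsigma^3/6$. Hence the characteristic function has modulus $\prod(1+4\pi_j^2s^2)^{-1/4}\le\min\{1,C|s|^{-3/2}\}$. Fourier inversion gives uniform convergence to a continuous density.

Suppose $\varsigma\to0$. Then $Y^\circ$ has at most two terms. In polar coordinates it is a shifted mixture of exponential laws, so its density is continuous and strictly decreasing on $(-\pi_1^\circ-\pi_2^\circ,\infty)$. By (iv), $Y$ is unimodal. Its mode is eventually below $-\pi_1^\circ/2$, since otherwise the limit distribution function would be convex to the left of that point. The distribution functions are thus concave near zero, so their derivatives converge locally uniformly.

Positivity is clear if $Y^\circ$ is Gaussian. Otherwise $Y^\circ$ is $\pi_1^\circ(\xi_1^2-1)$ plus an independent centered variable, which lies in some interval $[-C,0]$ with positive probability. The density is then bounded below near zero. $\blacksquare$

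\medskip
\noindent\textbf{Proof of Lemma \ref{lm:tail}.}

\textbf{Step 1 (rotation).} Let $e_1>e_2>0$ be the eigenvalues of the Gram matrix of $(x,y)$, and let $\varphi_0$ be the angle, modulo $\pi$, of its leading eigenvector. Put
\[
D:=\tfrac12\ln(e_1/e_2),\qquad w_0:=\cos2\varphi_0 .
\]
The law of $(x,y)$ is invariant under rotations of the pair, so $\varphi_0$ is uniform and independent of $D$. We have $|x|^2-|y|^2=(e_1-e_2)w_0$ and $2\langle x,y\rangle=(e_1-e_2)\sin2\varphi_0$. Hence
\begin{equation}\label{polar}
\sinh Z=\sinh D\,\sqrt{1-w_0^2},\qquad\frac{|x|^2-|y|^2}{|x|^2+|y|^2}=w_0\tanh D .
\end{equation}
For $D>z$ define $A_z:=\arccos(\sinh z/\sinh D)$ and $B_z:=\arccos(\tanh z/\tanh D)$, and set both to zero otherwise. Then $Z>z$ if and only if $|w_0|<\sin A_z$, and
\[
q(z)=\tfrac2\pi\EE A_z,\qquad P(z):=\PP(|x|^2>\kappa|y|^2)=\tfrac1\pi\EE B_z .
\]
Direct computation gives $\sin A_z=\cosh z\,\sin B_z$. It follows that $\sin A_z\le B_z\cosh z\le A_z$, so
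\begin{equation}\label{sandwich}
\tfrac2\pi q(z)\le\tfrac2\pi\EE\sin A_z\le2P(z)\cosh z\le q(z).
\end{equation}

\textbf{Step 2 (tilting).} Let $Q=\frac\theta2(|x|^2-\kappa|y|^2)$, so that $\EE e^Q=e^{-J}$. Under the measure $e^{Q+J}d\PP$, the variable $Q$ has density $f_z$, mean zero and variance $\sigma^2/2$. Thus
\[
P(z)=e^{-J}\int_0^\infty e^{-s}f_z(s)\,ds .
\]
The tilted kurtosis of $Q$ is at most $15$, so $\{0<Q<C\sigma\}$ has tilted probability at least $c$. The integral is therefore of order one when $\sigma$ is bounded. When $\sigma\to\infty$, Lemma \ref{lm:local} applies to $Q/\sigma$ because $b_k<1$. The integral is then asymptotic to $f_z(0)\asymp1/\sigma$. A subsequence argument and (\ref{sandwich}) prove part ($a$).

\textbf{Step 3 (part $b$).} Let $H\to\infty$. For $a\in(0,\pi/2)$ define $z'$ by $\sinh z'=\sinh z/\cos(a/2)$, so that $z'-z\ge(a^2/8)\tanh z$. On $\{A_z>a\}$ we have $\cos A_{z'}\le\cos A_z/\cos(A_z/2)\le\cos(A_z/2)$, that is, $A_{z'}\ge A_z/2$. By part ($a$), $K'\ge h/3$, and the monotonicity of $h$ and $\sigma$,
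\begin{equation}\label{Atail}
\PP(A_z>a\mid Z>z)\le2q(z')/q(z)\le Ce^{-Ha^2/24}.
\end{equation}
Hence $\EE\sin A_z\sim\EE A_z$, and (\ref{sandwich}) gives $q(z)\sim2P(z)\cosh z\sim2e^{-K}f_z(0)$.

Now move to $z_s=z+s/h$. By Lemma \ref{lm:calc}.a, $h$ and $H$ change by factors $1+o(1)$, so also $q(z_s)\sim2P(z_s)\cosh z$. Repeat Step 2 with $e^{2z_s}$ in place of $\kappa$ and the \textit{same} $\theta$. Each $b_k$ changes by a factor $1+O(1/h)$. The exponent $J$ becomes $J+s+o(1)$, the tilted mean is $O(1)$, and the subsequential limits of $Q/\sigma$ are unchanged. Lemma \ref{lm:local} gives $P(z_s)/P(z)\to e^{-s}$. $\blacksquare$

\begin{lemma}\label{lm:angle}
If $H(z)\to\infty$, then $\PP(\sqrt H|w_0|\le v\mid Z>z)\sim2\Phi(v)-1$ uniformly in $v>0$.
\end{lemma}

\noindent\textbf{Proof.} Define the non-increasing function $G(s):=2\PP(D>z+s/h)/(\pi\sqrt H\,q(z))$. The density of $|w_0|$ is $2/(\pi\sqrt{1-w^2})$. Given $|w_0|=v/\sqrt H$, (\ref{polar}) shows that $Z>z+s/h$ if and only if $D>z+(s+v^2/2+o(1))/h$, uniformly for bounded $s$ and $v$. By Lemma \ref{lm:tail}.b and (\ref{Atail}), for fixed $s$ and $V$,
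\[
\int_0^VG(s+v^2/2+o(1))\,dv=e^{-s}\{1+O(e^{-V^2/25})\}+o(1).
\]
So $G$ is locally bounded, and any Helly limit $G^\circ$ satisfies $\int_0^\infty G^\circ(s+v^2/2)dv=e^{-s}$. Applying this integral operator once more and using polar coordinates gives $\frac\pi2\int_s^\infty G^\circ=\sqrt{\pi/2}\,e^{-s}$. Hence $G(s)\to\sqrt{2/\pi}\,e^{-s}$ locally uniformly. The conditional density of $\sqrt H|w_0|$ therefore converges to $\sqrt{2/\pi}\,e^{-v^2/2}$ uniformly on each $[0,V]$, which proves the claim. $\blacksquare$

\medskip
We turn to the main step. Let $L\to\infty$ be a parameter, put $\varrho:=\ln L$, and define thresholds $\zeta_s$ by $K(\zeta_s)=2L+s\varrho$. Call an event \textit{negligible} if its probability is $o(e^{-2L})$. In the next lemma, and wherever it is applied, all spectral quantities without an argument or a star are evaluated at $\zeta_{-3}$. Put
\[
M:=\frac{H}{1+\tanh\zeta_{-3}},\qquad\varepsilon:=\varrho+\sqrt{I\varrho},\qquad
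\ell(x):=\frac12\sum_k\Big\{\Big(1-\frac1{\omega_k}\Big)\frac{x_{(k)}^2}{\lambda_k}-\ln\omega_k\Big\},
\]
where $x_{(k)}$ is the $k$th coordinate of $x$. Thus $e^\ell$ is the density of $\mu:=\mathcal N(0,\operatorname{diag}(\lambda_k\omega_k))$ with respect to $\mathcal N(0,\Lambda)$.

\begin{lemma}\label{lm:structure}
The following hold uniformly over all spectra.\\
$a$. On $\{Z>\zeta_{-2}\}$, outside a negligible event, $Hw_0^2\le36\varrho$ and
\[
\Big|\max\{\ell(x),\ell(y)\}-L+\tfrac12I-\tfrac12M|w_0|\Big|\le C\varepsilon ,
\]
with an absolute constant $C$.\\
$b$. If $\mu(\mathcal B)\le L^{-540}$, then $\{Z>\zeta_{-2},\,x\in\mathcal B\}$ is negligible.
\end{lemma}

\noindent\textbf{Proof.}

\textbf{Step 1 (a window of angles).} On $[\zeta_{-3},\zeta_3]$ we have $(H/3)\coth z\le K'(z)\le CL\coth z$ by Lemma \ref{lm:calc}. For $z<z'$ in this interval, the upper bound gives
\begin{equation}\label{slack}
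K(z')-K(z)\ge1\ \text{ and }\ D>z'\quad\Longrightarrow\quad\sin A_z\ge c/\sqrt L .
\end{equation}
Hence $\PP(D>\zeta_3)\le C\sqrt L\,q(\zeta_2)$, and $\{D>\zeta_3\}$ is negligible by Lemma \ref{lm:tail}.a. On $\mathcal G:=\{Z>\zeta_{-2},D\le\zeta_3\}$, the lower bound on $K'$ and (\ref{polar}) give $-H\ln(1-w_0^2)\le36\varrho$. As $H\ge3/8$, this implies $1-w_0^2\ge L^{-96}$.

For an angle $\varphi$ write $w=\cos2\varphi$ and
\[
u=x\cos\varphi+y\sin\varphi,\qquad v=-x\sin\varphi+y\cos\varphi,\qquad Q_\varphi=\tfrac\theta2(|u|^2-\kappa|v|^2).
\]
Call $\varphi$ \textit{admissible} if $-H\ln(1-w^2)\le37\varrho$. Let $\delta=L^{-100}/\cosh\zeta_{-3}$. On $\mathcal G$, every $\varphi$ with $|\varphi-\varphi_0|\le\delta$ is admissible. Every such $\varphi$ also has $Q_\varphi>0$, because $2\delta<B_{\zeta_{-3}}$ by (\ref{slack}).

Define $d\PP_\varphi=e^{Q_\varphi+J}d\PP$. For jointly measurable events $F_\varphi$, integration over $\varphi$ gives
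\begin{equation}\label{transfer}
\PP\big(\mathcal G,\ F_\varphi\text{ holds for all }|\varphi-\varphi_0|\le\delta\big)
\le\frac\pi2L^{103}e^{-2L}\sup_{\varphi\text{ admissible}}\EE_\varphi\big[e^{-Q_\varphi};Q_\varphi>0,F_\varphi\big].
\end{equation}
Here we used $e^{-J}\cosh\zeta_{-3}=L^3e^{-2L}$.

\textbf{Step 2 (three identities).} Under $\PP_\varphi$ we may write $u_{(k)}=\sqrt{\lambda_k(1+a_k)}\,\xi_k$ and $v_{(k)}=\sqrt{\lambda_k(1-b_k)}\,\xi_k'$. Put $r_k=(1-b_k)/(1+a_k)=(1-c_k)/(1+c_k)$. Substitution and (\ref{Isum}) give
\begin{align}
\ell(x)+\ell(y)&=Q_\varphi+J-I_1-I-\tfrac12\sum c_k(\xi_k^2-\xi_k'^2),\label{id1}\\
\ell(x)-\ell(y)&=\tfrac\theta2(|x|^2-|y|^2)-\tfrac12\sum c_k\big\{w(\xi_k^2-r_k\xi_k'^2)-2\sqrt{r_k}\,\xi_k\xi_k'\sin2\varphi\big\},\label{id2}\\
\tfrac\theta2(|u|^2-|v|^2)&=Q_\varphi+\tfrac12(1-\kappa^{-1})\sum b_k\xi_k'^2 .\label{id3}
\end{align}
We have $c_k<1$ and $\sum c_k^2\le\min\{1+2I,12H\}$. The sum in (\ref{id1}) has mean zero. For admissible $\varphi$ we have $w^2\le37\varrho/H$, so the sum in (\ref{id2}) has mean of order at most $|w|\sum c_k^2=O(\varepsilon)$. The last term of (\ref{id3}) has mean $M$.

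By (\ref{HW}), with $\PP_\varphi$-probability $1-O(L^{-104})$, the sums in (\ref{id1}) and (\ref{id2}) are $O(\varepsilon)$ and the last term of (\ref{id3}) is $M+O(\varrho+\sqrt{H\varrho})$. Let $F_\varphi$ be the event that one of these bounds fails or that $Q_\varphi>104\varrho$. By (\ref{transfer}), on $\mathcal G$ and outside a negligible event, there is some $\varphi$ with $|\varphi-\varphi_0|\le\delta$ at which $F_\varphi$ does not occur. Fix that $\varphi$.

Lemma \ref{lm:calc}.d gives $J-I_1=2L+O(\varrho)$, so (\ref{id1}) yields $\ell(x)+\ell(y)=2L-I+O(\varepsilon)$. Moreover
\[
|x|^2-|y|^2=w_0(e_1-e_2)=\frac{w_0(|u|^2-|v|^2)}{\cos2(\varphi-\varphi_0)} .
\]
Since $|w_0|\sqrt{H\varrho}\le6\varrho$, (\ref{id2}) and (\ref{id3}) yield $\ell(x)-\ell(y)=Mw_0+O(\varepsilon)$. This proves ($a$).

\textbf{Step 3 (part $b$).} Under $\PP_\varphi$ the law of $x$ is $\mu_w=\mathcal N(0,\operatorname{diag}(\lambda_k\omega_k(1+wc_k)))$. For admissible $\varphi$,
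\[
\int\Big(\frac{d\mu_w}{d\mu}\Big)^{3/2}d\mu=\prod_k(1+wc_k)^{-1/4}\Big(1-\frac{wc_k}2\Big)^{-1/2}
\le\prod_k(1-w^2c_k^2)^{-1/4}\le(1-w^2)^{-3H}\le L^{111}.
\]
H\"older's inequality gives $\mu_w(\mathcal B)\le L^{74}\mu(\mathcal B)^{1/3}\le L^{-106}$. Apply (\ref{transfer}) with $F_\varphi=\{x\in\mathcal B\}$. $\blacksquare$

\medskip
Call two null pairs \textit{neighbors} if an index of one equals, or is correlated with, an index of the other. By Gaussianity, each null pair is independent of the family of its non-neighbors.

\begin{lemma}\label{lm:pairs}
Let Assumption \ref{as} hold. Let $E$ be a symmetric event for $(x,y)$ with $\PP(E)\le p^{-2+o(1)}$ and $\chi(x):=\PP(E\mid x)\le\bar\chi\le p^{-1+o(1)}$. For the copies of $E$ on the null pairs, $\mathfrak B_1+\mathfrak B_2\le Cp^3\PP(E)\bar\chi+o(1)$.
\end{lemma}

\noindent\textbf{Proof.} First, $\mathfrak B_1\le Cp^3\Delta\PP(E)^2=o(1)$. Put $\nu=(1-\bar\rho)/(1+\bar\rho)$. Distinct neighbors are of four types, and we use (ii) for the last three.
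\begin{enumerate}
\item They share an index and the other two indices are uncorrelated. There are $O(p^3)$ cases, each of probability $\EE\chi^2\le\PP(E)\bar\chi$.
\item They share an index and the other two are correlated. There are $O(p^2\Delta)$ cases. Conditioning on the shared series, each has probability at most $\EE\chi^{1+\nu}\le p^{-2-\nu+o(1)}$.
\item They are disjoint with exactly one non-zero cross-correlation. There are $O(p^3\Delta)$ cases, each of probability at most $\|\chi\|_{1+\bar\rho}^2\le p^{-3-\nu+o(1)}$.
\item They are disjoint with at least two non-zero cross-correlations. There are $O(p^2\Delta^2)$ cases. The canonical correlations are at most $\bar\rho$ by Assumption \ref{as}.c, so each has probability at most $\PP(E)^{1+\nu}$.
\end{enumerate}
As $\Delta=p^{o(1)}$, the last three types contribute $o(1)$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:loc}.} The upper bound on $K(\atanh\RR)$ follows from Lemma \ref{lm:tail}.a and a union bound.

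For the lower bound define $L$ by $p=L^{C_2}e^L$, with $C_2$ chosen below. Let $z'$ solve $K(z')=K(\zeta_{-2})+1$. By (\ref{slack}), the event $\{D>z',|w_0|\le1/L\}$ implies $Z>\zeta_{-2}$. Its probability is at least $cq(z')/L\ge ce^{-2L}$, because $\sigma(z')\le CL$. On this event $M|w_0|\le C$. Also $C\varepsilon-I/2\le C'\varrho$. Lemma \ref{lm:structure}.a therefore gives an absolute constant $C_0$ such that
\[
E_0:=\{Z>\zeta_{-2},\ \max\{\ell(x),\ell(y)\}\le L+C_0\varrho\}
\]
satisfies $ce^{-2L}\le\PP(E_0)\le CL^2e^{-2L}$.

Let $C_1=C_0+543$ and $\mathcal B=\{x:\PP(E_0\mid x)>L^{C_1}e^{-L}\}$. On $\mathcal B$ we have $\ell\le L+C_0\varrho$, so Markov's inequality gives $\mu(\mathcal B)\le L^{-540}$. By Lemma \ref{lm:structure}.b, $E:=E_0\cap\{x,y\notin\mathcal B\}$ still has probability at least $ce^{-2L}$.

Take $C_2=C_1+1$. The number of null pairs on which $E$ occurs has mean $\mathfrak m\ge cL^{2C_2}$. By Lemma \ref{lm:pairs}, its variance is at most $\mathfrak m+C\mathfrak mL^{C_1+C_2}+o(1)=o(\mathfrak m^2)$. So with probability tending to one $K(\atanh\RR)>2L-2\varrho\ge2\ln p-C\ln\ln p$. $\blacksquare$

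\medskip
From here on $L=\ln p$, so that $z_*=\zeta_0$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:poisson}.} By Lemma \ref{lm:calc}.a,c, $I(z)=I_*+O(\varrho)$ and $H(z)=H_*+O(\varrho)$ on $[\zeta_{-3},\zeta_3]$. Hence $I\sim I_*$ and $\eta:=\sqrt{\varepsilon/I}\to0$, while $\eta I/\varepsilon\to\infty$. For fixed $\tau>0$ let $z_\tau$ solve $N\vartheta q(z_\tau)=\tau$. Since $\vartheta\ge c/\sqrt L$, Lemma \ref{lm:tail}.a shows that eventually $\zeta_{-2}<z_\tau<\zeta_2$.

\textbf{Step 1 (the thinning factor).} We claim that for any sequence $t\to1$,
\begin{equation}\label{thin}
\PP(Z>z_\tau,\ M|w_0|\le tI)\sim\vartheta q(z_\tau)=\tau/N .
\end{equation}
Argue along subsequences. If $I\ge L$, then $\vartheta\to1$, and $M|w_0|\le C\sqrt{L\varrho}=o(I)$ outside a negligible event. So (\ref{thin}) holds. If $I<L$, then $H\asymp L$ by Lemma \ref{lm:calc}.c,d. In that case $H(z_\tau)\sim H\sim H_*$ and $z_*-\zeta_{-3}=O(\varrho/L)$. Therefore $I\sqrt{H(z_\tau)}/M\sim(1+\tanh z_*)I_*/\sqrt{H_*}$. Now (\ref{thin}) follows from Lemma \ref{lm:angle}, (\ref{vartheta}) and the concavity of $2\Phi-1$ on $[0,\infty)$.

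\textbf{Step 2 (truncation).} Define
\[
E^\pm:=\{Z>z_\tau,\ \max\{\ell(x),\ell(y)\}\le L\pm\eta I\}.
\]
By Lemma \ref{lm:structure}.a and (\ref{thin}), both events have probability asymptotic to $\tau/N$. Let $\mathcal B=\{x:\PP(E^-\mid x)>1/(pL)\}$. Markov's inequality gives $\PP(x\in\mathcal B)\le CL/p$, and hence $\mu(\mathcal B)\le CLe^{-\eta I}\le L^{-540}$. By Lemma \ref{lm:structure}.b, $E:=E^-\cap\{x,y\notin\mathcal B\}$ also has probability asymptotic to $\tau/N$.

Since $\EE e^{\ell(x)}=1$, we have $\PP(\max_i\ell(x_i)>L+\eta I)\le e^{-\eta I}\to0$. Also $N\PP(E^+\setminus E)\to0$. So with probability tending to one, the null pairs with $Z_{ij}>z_\tau$ are exactly those on which $E$ occurs.

\textbf{Step 3 (Poisson limit).} Lemma \ref{lm:pairs} with $\bar\chi=1/(pL)$ gives $\mathfrak B_1+\mathfrak B_2\to0$ for $E$, and thus for each of its symmetric subevents. Neither $\ell$ nor $\eta$ depends on $\tau$, so Step 2 gives $N\PP(E,Z>z_{\tau'})\to\tau'$ for all $\tau'\le\tau$.

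Let $\mathcal U\subset(0,\tau]$ be a finite union of intervals. Count the null pairs on which $E$ occurs and $N\vartheta q(Z_{ij})\in\mathcal U$. The mean of this count tends to the length of $\mathcal U$, and by (iii) the count is asymptotically Poisson. Convergence of means and of void probabilities on such sets implies convergence to the Poisson process (Kallenberg 1973). As $\tau$ is arbitrary, ($a$) follows.

\textbf{Step 4 (part $b$).} If $H_*/\varrho\to\infty$, Lemma \ref{lm:calc}.a gives $H(z_\tau)\to\infty$ and $h(z_\tau)\sim h_*$. Lemma \ref{lm:tail}.b then gives $h_*(z_\tau-\bar z)\to-\ln\tau$. Combine this with ($a$). $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:size}.} Put $\tau=-\ln(1-\alpha)$ and argue along subsequences. If $I_*/\varrho\to\infty$, Theorem \ref{th:poisson}.a shows that the probability is $1-e^{-\vartheta\tau}+o(1)$.

Suppose instead that $I_*=O(\varrho)$. Then $H_*\asymp L$ and $\vartheta\to0$. Let $z$ solve $Nq(z)=\tau$, so that $\zeta_{-2}<z<\zeta_2$. With probability tending to one, $\max_i\ell(x_i)\le L+\varrho$. By Lemma \ref{lm:structure}.a, outside a negligible event, an exceedance of $z$ between two such series requires $M|w_0|\le C\varrho$. By Lemma \ref{lm:angle} the expected number of these exceedances is $O(\varrho/\sqrt L)$. The probability therefore tends to zero, as required.

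Finally, $H_*\le CL$ always, and $H_*\ge cL$ unless $I_*\ge L$. The two equivalences follow from (\ref{vartheta}). $\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{co:power}.} Evaluate all quantities at $z_*$. Put $\Psi(y)=\sum_{k\ge2}\ln(1+y^2\lambda_k^2)$ and $\bar\kappa=1+L/n^{1-2d}$. We have $I_k\asymp\ln(1+\kappa^2\theta^2\lambda_k^2)$ when $\lambda_k\le1/2$. Each of the boundedly many other indices satisfies the same lower bound, and the same upper bound up to $O(\varrho)$. Thus
\[
c\Psi(\kappa\theta)\le I_*\le C\Psi(\kappa\theta)+C\varrho .
\]

Suppose $I_*=o(L)$ along a subsequence. By Lemma \ref{lm:calc}, $H_*\asymp L$ and $\sum b_k^2\le1+8I_*=o(L)$. Since $a_k\le2b_k/(1-\theta)$ and $H_*=\sum a_kb_k$, it follows that $\theta\to1$. Hence $b_k\asymp\min\{1,\kappa k^{-2d}\}$, while $\sum b_k^2=o(\sum b_k)$. This is impossible if $d=0$ or $d>1/2$, so $I_*\ge cL$ in those cases. If $0<d<1/2$, it forces $\kappa=o(n^{2d})$ and $L\asymp H_*\asymp(\kappa-1)n^{1-2d}$. Then $L=o(n)$, $\kappa\asymp\bar\kappa$ and $I_*\ge c\Psi(\bar\kappa)$.

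Conversely, let $0<d<1/2$ and $L=o(n)$. If $\kappa\ge2$, then $\theta\ge1/4$ and $CL\ge H_*\asymp\min\{\kappa,n^{2d}\}n^{1-2d}$. So in every case $\kappa\le C\bar\kappa$, and $I_*\le C\Psi(\bar\kappa)+C\varrho$.

For $L=o(n)$, summation gives $\Psi(\bar\kappa)\asymp n^{1-4d}+L^2/n$ if $0<d<1/4$, and $\Psi(\bar\kappa)\asymp\bar\kappa^{1/(2d)}$ if $1/4<d<1/2$. Use the first formula for $\mathcal D$ for all $0<d<1/4$. Then, along any subsequence, $I_*=O(\sqrt L)$ if and only if $\mathcal D=O(1)$, and $I_*=o(\sqrt L)$ if and only if $\mathcal D\to0$. If $d<1/6$, then $\mathcal D\to\infty$ always. This proves ($a$) and ($b$).

For ($c$), the lower bounds above give $I_*/\varrho\to\infty$. Suppose $H_*=O(\varrho)$ along a subsequence. At most $12H_*=O(\varrho)=o(n)$ indices have $b_k\ge1/2$, so $\kappa\theta=O(\varrho^{2d})$. Then (\ref{Ksum}) gives $2L=K(z_*)=O(\varrho\ln\varrho)$, a contradiction. $\blacksquare$

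\medskip
\noindent\textbf{Proof of Corollary \ref{co:stat}.} Here $\lambda_k\asymp1$, so $\vartheta\to1$. Scale the eigenvalues as those of the Toeplitz matrix with symbol $g$. By Szeg\H{o}'s theorem and interlacing, the largest tends to $\max g$, and $n^{-1}$ times the objective in (\ref{JK}) converges for each $\theta<1/\max g$. Its derivative in $\theta$ is bounded above, so the maxima converge too. Thus $K(z)/n\to j(z)$. The function $j$ is convex, with $j(0)=0$ and $j(z)>0$ for $z>0$, hence strictly increasing and unbounded. Theorem \ref{th:loc} gives the limit of $\RR$.

For the AR(1) process with $\gamma\ne0$, take $g(\omega)=1/(1+\gamma^2-2\gamma\cos\omega)$. The objective equals $\ln|\gamma|+(s+t)/2$, where $2|\gamma|\cosh s=1+\gamma^2-\theta$ and $2|\gamma|\cosh t=1+\gamma^2+\kappa\theta$. The first order condition $\sinh t=\kappa\sinh s$ gives
\[
\theta=\frac{(1-\kappa^{-1})(1-\gamma^2)^2}{2(1+\gamma^2)}<(1-|\gamma|)^2,\qquad2|\gamma|\sinh\frac{s+t}2=(1-\gamma^2)\cosh z .
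\]
Hence $e^{j}-\gamma^2e^{-j}=(1-\gamma^2)\cosh z$, which also holds at $\gamma=0$. Set $j=2\beta$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{co:rw}.} The matrix $\Pi\Gamma\Pi$ is the pseudo-inverse of the Laplacian of the path on $n$ vertices. So $\lambda_k=\sin^2(\pi/2n)/\sin^2(\pi k/2n)\asymp k^{-2}$, and $\vartheta\to1$.

Let $e^z\asymp L$, put $Y=e^z\sqrt\theta\asymp L$, and define $\varsigma$ by $\sinh\varsigma=Y\sin(\pi/2n)$. The Chebyshev product formula and $L=o(n^{2/3})$ give
\[
\prod_k(1+Y^2\lambda_k)=\frac{\sinh2n\varsigma}{n\sinh2\varsigma}\sim\frac{e^{\pi Y}}{2\pi Y}.
\]
Differentiating the exact formula gives $h\sim\pi Y/2$. Since $\sum_{k\ge2}a_k=O(1)$, we have $a_1\sim\sigma\sim h$ and $1-\theta\sim1/h$. Consequently
\[
\pi Y=\pi e^z-1+o(1),\qquad\prod_{k\ge2}(1-\theta\lambda_k)\to\frac12,\qquad f_z(0)\sim\frac{2e^{-1/2}}{h\sqrt{2\pi}} .
\]
The last relation is Lemma \ref{lm:local} with limit $(\xi_1^2-1)/2$. Lemma \ref{lm:tail}.b now gives
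\[
q(z)\sim\frac4{\sqrt\pi}\,e^z\exp\{-\pi e^z/2\}.
\]
At $\pi e^z/2=2L+\ln L+s$ we get $Nq(z)\to8\pi^{-3/2}e^{-s}$. Apply Theorem \ref{th:size}. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:test}.} Under $H_0$, Theorem \ref{th:poisson}.b gives $h_*S_j\Rightarrow j\ln(\mathcal E_{j+1}/\mathcal E_j)$ jointly. These limits are iid standard exponential, which proves ($a$).

For ($b$), at most $2k$ series belong to correlated pairs. For any fixed set of at most $2k$ series, the probability that a null pair involving one of them exceeds $z_\tau$ is $O(pq(z_\tau))=o(1)$. The remaining series are independent, so each $Z_{(j)}$ equals $\bar z+O_p(1/h_*)$. Since $Z_{(k+l+1)}\le Z_{[k+l+1]}\le Z_{[k+1]}\le Z_{(1)}$, the denominator of $\hat{\mathcal F}$ is $O_p(1/h_*)$. The numerator is at least $(Z_{[1]}-Z_{[k+1]})/k$, and $h_*$ times this diverges in probability. $\blacksquare$

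\end{document}
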